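# Linear Network Coding on Acyclic Networks: The Capacity Region Is Computable for Two Packets per Symbol and Uncomputable for Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study multiple unicast sessions on a directed acyclic network, under linear codes in which every transmitted symbol combines at most $r$ source packets. For $r=2$, existing rate control methods optimize over particular families of such codes. We characterize the capacity region of the entire class. The region is the closure of an increasing union of explicit polytopes, it does not depend on the finite field, and XOR codes approach all of it. A polytope within a factor $1-\epsilon$ of the region is reached at an index that depends only on $\epsilon$ and on the depth of the network. The region can therefore be computed to any accuracy, by a linear program whose size is polynomial when the depth and $\epsilon$ are fixed. We then prove that no such result is possible for any $r\ge3$. For an absolute constant $c>0$, it is undecidable whether these codes give every session rate $1$ or cannot give every session rate $1-c/r$. The latter proof uses the theorem of Bowen, Chapman and Vidick on tailored games.**

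***Index Terms*—Inter-session network coding, multiple unicast, capacity region, rate control, sparse codes, undecidability.**

## I. Introduction and Related Work

Rate control by utility maximization [2] starts from a description of the feasible rates. For routing, a multicommodity flow provides this description. Network coding [3] across sessions enlarges the feasible set, but no comparable description of the larger set is known. Much of the work on inter-session coding therefore adopts a *pairwise* restriction, under which a transmitted symbol may involve at most two source packets.

Khreishah, Wang and Shroff [1] developed distributed rate control in this setting. Their region is a superposition of two-packet configurations, such as the butterfly and the grail, which Wang and Shroff had characterized [4]. Traskov *et al.* [5] gave a linear program for butterfly-based codes, and Ho [6] and Eryilmaz and Lun [7] gave algorithms for codes that XOR pairs of uncoded flows. Each of these works fixes in advance how symbols are mixed and unmixed.

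The pairwise restriction itself allows much more. A node can combine $X_1-X_2$ and $X_2-X_3$ into $X_1-X_3$ without decoding anything. Over a larger field, it can solve a cycle of equations in which no packet appears alone. Arbitrarily many packets can thus be tied together while every symbol has only two terms. For index coding, which has a single bottleneck, the optimum under the pairwise restriction was found by Chaudhry *et al.* [8]. For general acyclic networks, we know of no earlier method that computes it to arbitrary accuracy.

There are reasons to doubt that such a method exists. Linear capacity can depend on the field [9]. Exact solvability of a network is undecidable [10], as is the related representation problem for subspace arrangements [11]. Those two theorems concern exact feasibility and do not exclude approximation. Uncomputability of approximation has been proved for nonlocal games [12], [14] and subgroup tests [13], and more recently for quantum capacity [15] and Gaussian networks [16].

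Call a linear code *of order $r$* if each symbol combines at most $r$ packets. This paper determines the orders for which the capacity region on acyclic networks is computable. Its contributions are the following.

1) We characterize the capacity region of order two by linear programs (Theorem 3). For fixed depth and accuracy, the program has polynomial size. Its Lagrangian separates across sessions, so it supports distributed rate control.

2) We give a coding scheme that realizes every rational solution of the program using only differences of packets. It follows that the field has no effect on the capacity region of order two.

3) For every $r\ge3$ and every finite field, we prove that no algorithm approximates the max-min fair rate of order $r$ to within a factor better than $1-c/r$ (Theorem 4).

Section II gives the model and the results that we quote. Section III formulates the linear programs, and Section IV applies them to rate control. Section V constructs the codes. Section VI shows that bounded programs suffice. Section VII treats higher orders, and Section VIII concludes. The longer proofs are in the appendices.

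## II. Settings and Preliminaries

### A. System Settings

A network is a finite directed acyclic graph $G=(V,E)$ with rational capacities $C_e>0$ and $N$ sessions $(s_i,t_i)$, where $s_i\ne t_i$. Its *depth* is the largest number of links on a directed path. The set of links entering $v$ is $\mathrm{In}(v)$.

A *linear code of length $n$* over a finite field $\mathbb F$ has a finite set $\Omega_i$ of packets for each session. Let $\Omega$ be their disjoint union, and let $X_x\in\mathbb F^\Omega$ be the unit vector of packet $x$. Link $e$ carries at most $nC_e$ *symbols*, which are vectors in $\mathbb F^\Omega$. A node *holds* its own source packets and the symbols on its incoming links, and it *knows* every vector in their span. Each symbol must be known at the tail of its link, and $t_i$ must know $X_x$ for all $x\in\Omega_i$. The rates are $R_i=|\Omega_i|/n$.

The code has *order $r$* if every symbol has at most $r$ nonzero coordinates. Linear computation inside a node is unrestricted. The capacity region $\mathcal C_r(\mathbb F)$ is the closure of the set of rate vectors of these codes.

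To *erase* a set of packets is to set them to zero everywhere and to drop the symbols that become zero. The result is a code of the same order for the remaining packets. By repeating a code and erasing, we see that $\mathcal C_r(\mathbb F)$ is closed under decreasing the rates.

Put $X_0=0$. In a *difference code*, every symbol has the form $X_a-X_b$ with $a,b\in\Omega\cup\{0\}$. Let $\Gamma_v$ be the multigraph on $\Omega\cup\{0\}$ with an edge $\{a,b\}$ for each vector $X_a-X_b$ held at $v$. Then $v$ knows $X_a-X_b$ exactly when $a$ and $b$ are connected in $\Gamma_v$. A difference code is therefore valid over every field. Over GF(2) it is an XOR code.

### B. Preliminary Results

The two results below are used only for orders $r\ge3$. Let $\tau$ be the normalized trace, and put $\|T\|^2=\tau(T^*T)$. A *projective measurement* (PVM) is a finite family of orthogonal projections whose sum is the identity.

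A *tailored game* has a finite set of questions and a distribution $\mu$ on pairs of questions. An answer to a question is a bit string of prescribed length, whose positions are designated as *readable* or *unreadable*. Each pair $(q,q')$ in the support of $\mu$ has a set of accepted answer pairs. Once the readable bits of both answers are fixed, the accepted values of the unreadable bits form an affine space over GF(2), possibly empty.

A *strategy* assigns a PVM $\{P^q_a\}_a$ to each question, all on one finite-dimensional space. Its *value* is
$$\sum_{q,q'}\mu(q,q')\sum_{(a,a')\text{ accepted}}\tau\big(P^q_aP^{q'}_{a'}\big).$$
The *observable* of the $k$-th answer bit of $q$ is $\sum_a(-1)^{a_k}P_a^q$. A strategy is called *ZPC* if all observables are signed permutation matrices, those of readable bits are diagonal, and the PVMs of $q$ and $q'$ commute whenever $\mu(q,q')>0$.

*Theorem 1 (Bowen, Chapman and Vidick [14, Theorem 1.1]):* An algorithm maps each Turing machine to a tailored game with the following properties. If the machine halts, some ZPC strategy has value $1$. Otherwise, every strategy has value at most $1/2$.

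*Theorem 2 (de la Salle [17, Theorem 1.2], for matrices):* Suppose that positive semidefinite matrices $T_j$ sum to the identity and that $\sum_j\tau(T_j^2)>1-\delta$. Then some PVM $\{P_j\}$ on the same space satisfies $\sum_j\|T_j-P_j\|^2<9\delta$.

### C. The Limits of Superposition

The region of [1] can be strictly smaller than $\mathcal C_2(\mathbb F)$, as the familiar cycle code of index coding shows. Take three sessions and unit capacities. Join every source to a node $u$, join $u$ to $v$, and join $v$ to every destination. Add a link from $s_{i+1}$ to $t_i$, with indices modulo three.

Sending $X_1-X_2$ and $X_2-X_3$ over $(u,v)$ in two time slots gives each session rate $1/2$. On the other hand, all paths from $s_i$ to $t_i$, from $s_{i+1}$ to $t_{i+1}$, and from $s_i$ to $t_{i+1}$ use $(u,v)$. Every two-packet configuration of [1] therefore uses this link twice, and superposition gives a common rate of only $1/3$.

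There is also a simple outer bound. In a code of order $r$, each packet occurs on every link of some path from its source to its destination. Routing the packets along these paths puts at most $rnC_e$ of them on link $e$. Routing thus achieves $\frac1r\mathcal C_r(\mathbb F)$. The question is how closely an algorithm can approach the full region.

## III. Problem Formulation

Our variables describe what a single packet does in a code. A symbol $X_x-X_y$ can arise in two ways. A node may know both packets and subtract them, or it may add received differences along a path from $x$ to $y$. We record this history without naming the packets.

Fix an integer $B\ge1$. A *port* is a pair $g=(e,k)$ with $e\in E$ and $1\le k\le B$. *Recipes* are defined recursively.

- A *recipe on the link* $e=(u,v)$ is either a port $(e,k)$ or an expression $e[w_1,\dots,w_m]$. Here $m\ge1$, and each $w_l$ is a recipe on a link of $\mathrm{In}(u)$.
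- A *decoding recipe at* $v$ is an expression $v^{\rightarrow}[w_1,\dots,w_m]$ or $v^{\leftarrow}[w_1,\dots,w_m]$. Here $m\ge1$, and each $w_l$ is a recipe on a link of $\mathrm{In}(v)$.

Let $|w|$ be the number of occurrences of ports in $w$, and read these ports from left to right. The *reversal* $\bar w$ is obtained by reversing the lists at all levels and exchanging the two arrows. A port is its own reversal.

A recipe describes a walk $x_0,\dots,x_{|w|}$ through packets, in which consecutive packets were subtracted at the corresponding port. The walk yields $X_{x_0}-X_{x_{|w|}}$. A *mark* is a pair $(w,j)$ with $0\le j\le|w|$. It records that a packet occupies position $j$ in such a walk.

Consider a triple $\rho=(i,P,\Sigma)$, where $i$ is a session, $\Sigma$ is a finite set of marks, and $P$ is the set of links on which the packet travels uncoded. We call $\rho$ *clear at* $v$ if $v=s_i$ or $P\cap\mathrm{In}(v)\neq\emptyset$. The triple is a *role* if the following conditions hold.

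- **(R1)** If $(w,j)\in\Sigma$, then $(\bar w,|w|-j)\in\Sigma$.
- **(R2)** Let $(w,j)\in\Sigma$, where $w$ has the list $w_1,\dots,w_m$, and put $b_l=|w_1|+\dots+|w_{l-1}|$. Then $(w_l,j-b_l)\in\Sigma$ whenever $b_l\le j\le b_l+|w_l|$.
- **(R3)** Let $v$ be $t_i$, or the tail of a link in $P$, or the tail of a link $e$ for which some $((e,k),0)\in\Sigma$. Then $\rho$ is clear at $v$, or $\Sigma$ contains a mark $(v^\rightarrow[\cdots],0)$.
- **(R4)** If $\Sigma$ contains a mark $(v^\leftarrow[\cdots],0)$, then $\rho$ is clear at $v$.

A routed packet has $\Sigma=\emptyset$. In the example of Section II-C, put $e=(u,v)$ and $e'=(v,t_3)$. The two symbols on $e$ are the ports $(e,1)$ and $(e,2)$. Node $v$ can send $X_3-X_1$ with the recipe $w=e'[(e,2),(e,1)]$, and $t_3$ then decodes by $t_3^\rightarrow[w]$. The packet of session 2 has the mark $(w,1)$.

The *size* of a role is $|P|$ plus the total number of occurrences of ports, links and nodes in its marks. Its *load* on link $e$ is
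$$H_\rho(e)=\mathbf 1[e\in P]+\tfrac12\,\big|\{w\text{ a recipe on }e:(w,0)\in\Sigma\}\big|.$$
Its *interface* at port $g$ is
$$I_g(\rho)=\{(w,j)\in\Sigma:\ j<|w|\text{ and the }(j+1)\text{-th port of }w\text{ is }g\}.$$
For a set $I$ of such marks, put $I^*=\{(\bar w,|w|-j-1):(w,j)\in I\}$. This is the same interface as seen by the other packet at the port. Note that $I^{**}=I$.

Introduce a rate $f_\rho\ge0$ for each role of size at most $B$. Let $\mathcal R_B$ be the set of vectors $R$ for which the following constraints can be met:
$$0\le R_i\le\sum_{\rho\text{ of session }i}f_\rho\qquad\forall i,\tag{1}$$
$$\sum_\rho H_\rho(e)f_\rho\le C_e\qquad\forall e,\tag{2}$$
$$\sum_{\rho:I_g(\rho)=I}f_\rho=\sum_{\rho:I_g(\rho)=I^*}f_\rho\qquad\forall g,\ \forall I\ne\emptyset.\tag{3}$$
Constraint (3) generalizes the requirement in [1] that the two sessions of a configuration use it at the same rate. The numbers of variables and of nontrivial constraints are at most $(B(|V|+|E|+N))^{O(B)}$.

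*Theorem 3:* For every acyclic network, every finite field $\mathbb F$ and every $B$, we have $\mathcal R_B\subseteq\mathcal C_2(\mathbb F)$. Moreover, there is a computable function $B(h,\epsilon)$ such that
$$(1-\epsilon)\,\mathcal C_2(\mathbb F)\subseteq\mathcal R_{B(h,\epsilon)}$$
whenever the depth is at most $h$ and $\epsilon\in(0,1)$ is rational. In particular, $\mathcal C_2(\mathbb F)$ is the closure of $\bigcup_B\mathcal R_B$ and does not depend on $\mathbb F$.

The proof is assembled in Appendix A from the results of Sections V and VI.

## IV. The Rate Control Algorithm

The following is immediate from Theorem 3 and the size bound above.

*Corollary 1:* Let $B=B(h,\epsilon)$, and consider networks of depth at most $h$. For continuous nondecreasing utilities $U_i$, the maximum of $\sum_iU_i$ over $\mathcal R_B$ is at least $\sum_iU_i((1-\epsilon)R_i)$ for every $R\in\mathcal C_2(\mathbb F)$. For fixed $h$ and $\epsilon$, the largest weighted throughput and the max-min fair rate over $\mathcal C_2(\mathbb F)$ can be approximated within a factor $1-\epsilon$ in polynomial time.

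Each variable belongs to one session, so the price decomposition used in [1] remains available. Write (2) as $\mathbf Hf\le C$ and (3) as $\mathbf Af=0$. Assume that each $U_i$ is concave, nondecreasing and finite on an open interval containing $[0,\infty)$. The standard primal-dual method of Chambolle and Pock [18] then takes the following form.

*Algorithm $\mathcal A$:* Start from $f=0$, $\lambda=0$ and $\zeta=0$, and repeat these steps.

1) Source $s_i$ collects the price $\pi_\rho=(\mathbf H^T\lambda+\mathbf A^T\zeta)_\rho$ of each of its roles. This price involves only the links and ports named in $\rho$.

2) The source chooses $f'_\rho\ge0$ to maximize the following expression, where the sums run over its own roles:
$$U_i\Big(\sum_\rho f'_\rho\Big)-\sum_\rho\Big(\pi_\rho f'_\rho+\frac{(f'_\rho-f_\rho)^2}{2\alpha}\Big).$$

3) The links set $\lambda\leftarrow[\lambda+\alpha(\mathbf H(2f'-f)-C)]^+$ and $\zeta\leftarrow\zeta+\alpha\mathbf A(2f'-f)$. The sources set $f\leftarrow f'$.

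The feasible set is a nonempty polytope and the objective is finite near it, so a saddle point exists. By [18, Theorem 1], the iterates converge to a saddle point if $\alpha>0$ and $1/\alpha$ exceeds the operator norm of the matrix formed by stacking $\mathbf H$ and $\mathbf A$.

## V. Implementation Details

### A. The Coding Scheme

We build a code by matching packets with complementary interfaces. The same gluing principle is used to realize the local statistics of trees by finite graphs [19].

*Proposition 1:* Every rational solution $f\ge0$ of (2) and (3) is realized by a difference code with rates $R_i=\sum_{\rho\text{ of session }i}f_\rho$.

*Proof:* Choose $n$ so that every $nf_\rho$ is an even integer, and create $nf_\rho$ packets of role $\rho$. At each port $g$, use (3) to match the packets having a nonempty interface $I$ with those having interface $I^*$. If $I=I^*$, pair these packets among themselves. Denote the partner of $x$ by $xg$.

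Suppose that $x$ has the mark $(w,j)$ and that $g$ is the $(j+1)$-th port of $w$. Then $xg$ has the mark $(\bar w,|w|-j-1)$, and hence $(w,j+1)$ by (R1). A mark $(w,0)$ at $x$ therefore determines a walk $x=x_0,\dots,x_{|w|}$ in which $x_j$ has the mark $(w,j)$. Write $xw$ for its last packet. This packet has the mark $(\bar w,0)$, and $(xw)\bar w=x$. Put $S(x,w)=X_x-X_{xw}$.

On link $e$, send $X_x$ whenever $e$ belongs to the set $P$ of $x$. Also send $S(x,w)$ whenever $w$ is a recipe on $e$ and $x$ has the mark $(w,0)$. Since $S(xw,\bar w)=-S(x,w)$, only one of these two symbols is sent, and zero symbols are not sent. By (2), the link carries at most $nC_e$ symbols.

If $w$ has the list $w_1,\dots,w_m$, then (R2) gives
$$S(x,w)=\sum_{l=1}^m S(x_{b_l},w_l).\tag{4}$$
Each nonzero term is, up to sign, a symbol on the link of $w_l$. Thus every symbol whose recipe is not a port is known at the tail of its link.

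If $w=v^\rightarrow[\cdots]$, then (4) shows that $v$ knows $X_x-X_{xw}$. By (R4), $v$ also holds $X_{xw}$. Hence $X_x$ is known at every node listed in (R3). This verifies decoding at the destinations and the validity of the uncoded symbols. It also verifies each port symbol $X_x-X_{xg}$, because both packets have the mark $(g,0)$. ■

The proof never requires a walk to return to its starting packet. Section VII shows that codes of order three can impose exactly this requirement.

### B. Replacing Coefficients by Shifts

Over a larger field, a node can decode from a cycle of equations. We reproduce this ability by shifting packet streams against each other, in the spirit of ZigZag decoding [21]. The description of the span by gains is standard [20].

*Proposition 2:* The rate vector of any code of order two, over any finite field, is a limit of rate vectors of difference codes.

*Proof:* Discard zero symbols. Define $\Gamma_v$ from the supports of the held vectors, with support $\{x\}$ giving an edge $\{x,0\}$. A two-packet symbol, oriented from $x$ to $y$, has *gain* $\gamma$ if it is a multiple of $X_x-\gamma X_y$. The gain of a walk that avoids $0$ is the product of the gains of its edges. Such a walk from $x$ to $y$ with gain $\gamma$ shows that $v$ knows $X_x-\gamma X_y$.

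Call a component of $\Gamma_v$ *unresolved* if it does not contain $0$ and all its closed walks have gain $1$. Node $v$ knows every packet in every other component. For an unresolved component, there is a function $\xi:\Omega\to\mathbb F$, nonzero exactly on that component, which annihilates all vectors held at $v$. So no packet $x$ of the component is known. Furthermore, if $X_x-\gamma X_y$ is known, then $y$ is in the same component, and $\gamma$ is the gain of any path from $x$ to $y$.

Call a two-packet symbol leaving $v$ *fresh* if $v$ knows both of its packets. For every other two-packet symbol, fix a path between its packets in their unresolved component.

Let $\mathcal L$ be the free abelian group on the fresh symbols, each taken with a fixed orientation. In topological order, assign a shift $d(\sigma)\in\mathcal L$ to each oriented two-packet symbol $\sigma$. A fresh symbol receives its generator. Any other symbol receives the sum of the shifts along its fixed path. Reversing the orientation changes the sign. By induction, the homomorphism $\mathcal L\to\mathbb F^*$ that sends each generator to its gain sends $d(\sigma)$ to the gain of $\sigma$.

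In every component of every $\Gamma_v$ that neither contains $0$ nor is unresolved, fix a closed walk whose gain is not $1$. Its total shift is nonzero in $\mathcal L$. There are finitely many of these totals, so some homomorphism $\mathcal L\to\mathbb Z$ is nonzero on all of them. Reduce it modulo a prime $\nu$ that divides none of the values, and regard the shifts as elements of $\mathbb Z_\nu$.

Now use the packets $\Omega\times\mathbb Z_\nu$ and the length $n\nu$. Replace a symbol with support $\{x\}$ by the symbols $X_{(x,j)}$ for $j\in\mathbb Z_\nu$. Replace a symbol $\sigma$ from $x$ to $y$ by
$$X_{(x,j)}-X_{(y,\,j+d(\sigma))},\qquad j\in\mathbb Z_\nu.$$
Finally, set $X_{(x,0)}=0$ for all $x$.

If $v$ knew $X_x$, then it now knows every $X_{(x,j)}$. Indeed, if $x$ was connected to $0$, we follow the same path. Otherwise we walk to the fixed closed walk and go around it until the second coordinate is zero.

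This verifies decoding, the one-packet symbols and the fresh symbols. Each remaining symbol is the sum of the differences along its shifted path. The new rates are $(1-1/\nu)R_i$, and $\nu$ can be arbitrarily large. ■

## VI. Complexity Reduction

The roles in a difference code may be arbitrarily large. We bound them by erasing a small share of the packets. Fix a depth bound $h$, a rational $\eta\in(0,1/2)$, and session weights $p_i>0$. Put $p_x=p_i$ for $x\in\Omega_i$, and write $p(Z)$ for the total weight of a set $Z$ of packets.

### A. Shortening the derivations

A set $D$ of symbols is a *certificate* for $x\in\Omega_i$ if the following holds when only the symbols of $D$ are sent: each of them is still known at its tail, and $t_i$ knows $X_x$. A certificate remains one when other packets are erased.

Let $K$ be the least positive integer with $2(2K)^{h+1}(1-\eta)^K\le\eta$, and put $M=(2K)^{h+1}$.

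*Lemma 1:* In any difference code, one can erase packets of total weight at most $2\eta\,p(\Omega)$ so that each remaining packet has a certificate of at most $M$ symbols.

*Proof:* A *task* is a triple $(v,a,b)$ such that $a$ and $b$ are connected in $\Gamma_v$. For each task, fix a simple path from $a$ to $b$. If the path has at most $2K$ edges, select all of them. Otherwise select its first $K$ edges and its last $K$ edges, and call these two parts its *end segments*.

For $x\in\Omega_i$, start from the task $(t_i,x,0)$. Whenever a selected edge is a symbol $X_{a'}-X_{b'}$ on a link with tail $u$, put it in $D(x)$ and process the task $(u,a',b')$. The recursion has depth at most $h$. It therefore involves at most $M$ tasks and at most $M$ symbols.

Put each packet in a set $Z$ independently with probability $\eta$. Say that $x$ *fails* if an end segment of one of its tasks contains no packet of $Z$. An end segment contains at least $K$ distinct packets, so $x$ fails with probability at most $2M(1-\eta)^K\le\eta$. Erase $Z$ and all failed packets. For some outcome, the erased weight is at most $2\eta\,p(\Omega)$.

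Consider a task $(v,a,b)$ of a surviving packet $x$. If its whole path was selected, the selected edges sum to $X_a-X_b$. Otherwise they join each of $a$ and $b$ to a packet that is now zero. In both cases they span $X_a-X_b$ after the erasure. Hence $D(x)$ is a certificate. ■

### B. Limiting the sharing of packets

A single packet may still occur in many certificates. Erasing every such packet could be expensive, because the weights can be very unequal. We first separate the scales of the weights by a random shift, as in [22]. Put
$$T=\lceil 2M/\eta\rceil,\qquad \Delta=MT3^T.$$

Call a difference code *reduced* if every packet has a certificate of at most $M$ symbols, every symbol belongs to such a certificate, and every packet occurs in at most $\Delta$ symbols.

*Lemma 2:* Suppose that each packet $x$ of a difference code has a certificate $D(x)$ of at most $M$ symbols. Then there is a reduced code of the same length whose packets have total weight at least $(1-2\eta)p(\Omega)$.

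*Proof:* Let $\mathcal N(x)$ be the set of packets occurring in $D(x)$, so that $|\mathcal N(x)|\le2M$. For $\theta$ uniform in $[0,1)$, define the *class* of $x$ to be $\lfloor(\ln p_x)/T+\theta\rfloor$.

Let $Z_1$ consist of the packets that belong to $\mathcal N(x)$ for some $x$ of a higher class. If $p_z<p_x$, then $z$ and $x$ have different classes with probability at most $\ln(p_x/p_z)/T$. Since $p_z\ln(p_x/p_z)\le p_x$, we obtain
$$\mathbb E\,p(Z_1)\le 2M\,p(\Omega)/T\le\eta\,p(\Omega).$$
Fix a value of $\theta$ for which $p(Z_1)\le\eta\,p(\Omega)$.

Let $Z_2$ consist of the packets that belong to $\mathcal N(x)$ for more than $T3^T$ packets $x$ of their own class. Weights within a class differ by a factor of at most $3^T$. Counting incidences gives $T3^Tp(Z_2)\le3^T\cdot2M\,p(\Omega)$, so $p(Z_2)\le\eta\,p(\Omega)$.

Let $\Omega^k$ be the set of packets of class $k$ outside $Z_1\cup Z_2$. Form a code for $\Omega^k$ by keeping the symbols of $\bigcup_{x\in\Omega^k}D(x)$ and erasing all other packets.

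No original symbol survives in two of these codes. If it survived for classes $k>k'$, it would belong to $D(x)$ for some $x\in\Omega^k$ and would contain some $z\in\Omega^{k'}$. This would place $z$ in $Z_1$. The union of the codes therefore respects the capacities. Each remaining packet occurs in at most $T3^T$ of the retained certificates, and hence in at most $\Delta$ symbols. ■

## VII. Coding over Three or More Packets

*Theorem 4:* There is an absolute constant $c>0$ such that, for every $r\ge3$, an algorithm maps each Turing machine to an acyclic multiple-unicast network with link capacities $1$ and $4$ and with the following properties.

- If the machine halts, then over every finite field some linear code of order $r$ gives all sessions rate $1$.
- If the machine does not halt, then no linear code of order $r$, over any finite field and of any length, gives all sessions rate at least $1-c/r$.

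The reduction passes through an intermediate problem. A *permutation system* consists of finitely many names and finitely many constraints. Each name $a$ stands for a permutation $\sigma_a$ of a finite set $Y$, which is divided into four nonempty parts $Y_1,\dots,Y_4$ of equal size. The constraints are of three kinds.

- **(C1)** $\sigma_a\sigma_by=\sigma_dy$ for all $y\in Y$.
- **(C2)** $\sigma_ay\in Y_{l'}$ for all $y\in Y_l$.
- **(C3)** $\sigma_ay=y$ for all $y\in Y_l$.

A *$\delta$-solution* is a choice of $Y$ and of the permutations for which each constraint fails at no more than $\delta|Y|$ points.

*Proposition 3:* For an absolute constant $\delta_0>0$, an algorithm maps each Turing machine to a permutation system that has a $0$-solution if the machine halts and has no $\delta_0$-solution otherwise.

*Proposition 4:* For each $r\ge3$, an algorithm maps each permutation system to an acyclic multiple-unicast network with capacities $1$ and $4$ such that the following hold.

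- A $0$-solution yields, over every finite field, a code of order $r$ with all rates equal to $1$.
- For $\epsilon\le1/2$, a code of order $r$ with all rates at least $1-\epsilon$ yields an $O(r\epsilon)$-solution. The implied constant is absolute.

These propositions are proved in Appendices B and C. Theorem 4 follows by composing them and taking $\epsilon=c/r$ with $c$ sufficiently small.

*Corollary 2:* Fix $r\ge3$ and $\mathbb F$. Let $R^*$ be the max-min fair rate, that is, the maximum of $\min_iR_i$ over $\mathcal C_r(\mathbb F)$. No algorithm returns a rational number in $((1-c/r)R^*,R^*]$ for every acyclic network with $R^*>0$.

*Proof:* On the networks of Theorem 4, the output would exceed $1-c/r$ exactly when the machine halts. ■

In particular, for order three, no finite collection of configurations that can be computed from the network is guaranteed to come this close by superposition.

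## VIII. Conclusion

On acyclic networks, linear coding with two packets per symbol has a field-independent capacity region that linear programs approximate to any accuracy. With any fixed larger limit on the number of packets per symbol, even some constant-factor approximation is uncomputable. The pairwise restriction is thus the last one in this hierarchy under which arbitrarily accurate rate control is possible on all acyclic networks.

Our bound $B(h,\epsilon)$ is far too large for direct implementation, and we have not determined whether $\mathcal C_2(\mathbb F)$ is always a polytope. Theorem 4 uses networks of unbounded depth and relies on the bound on the order. It makes no claim about unrestricted linear codes or about nonlinear codes.

## Appendix A: Proof of Theorem 3

Rational points are dense in the polyhedron defined by (2) and (3). Proposition 1 therefore gives $\mathcal R_B\subseteq\mathcal C_2(\mathbb F)$.

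For the other inclusion, put $\eta=\epsilon/4$, take $M$ and $\Delta$ from Section VI, and set
$$L=M^h,\qquad B=\Delta+2(2\Delta+1)(\Delta+1)^L(L+1)(h+1)L.$$
We first show that the rate vector of every reduced code lies in $\mathcal R_B$.

*Assigning recipes.* Consider a symbol $X_a-X_b$ on a link $e$ with tail $u$. It belongs to a certificate of at most $M$ symbols. Hence $\Gamma_u$ contains a simple path from $a$ to $b$ that uses at most $M$ symbols. Fix such a path. Call a two-packet symbol *derived* if the path avoids $0$, and *basic* otherwise.

Number the basic symbols on $e$ from $\{1,\dots,2\Delta\}$ so that symbols sharing a packet have different numbers. A greedy numbering achieves this. A basic symbol with number $k$ receives the recipe $(e,k)$.

In topological order, give each oriented derived symbol the recipe $e[w_1,\dots,w_m]$, where the $w_l$ are the recipes along its path. The opposite orientation receives the reversed recipe. Expanding the paths associates with each oriented two-packet symbol a walk along basic symbols.

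Next let $x\in\Omega_i$. Let $v$ be $t_i$, or the tail of a link that carries $x$ uncoded or in a basic symbol. In each case, $\Gamma_v$ contains a simple path from $x$ to $0$ that uses at most $M$ symbols. If $v$ does not hold $x$ uncoded, remove the last edge of this path. What remains is a nonempty path of two-packet symbols, ending at a packet that $v$ holds uncoded. Record its recipe $v^\rightarrow[w_1,\dots,w_m]$ and its expanded walk, and also their reversals.

Call each recipe obtained above, together with its walk, an *instance*. For a packet $x$, let $P$ be the set of links that carry it uncoded. Let $\Sigma$ be the set of marks $(w,j)$ such that some instance of $w$ has $x$ in position $j$. The instances are closed under reversal and under passing to the members of a list, which gives (R1) and (R2). The decoding instances give (R3) and (R4). Thus $x$ has a role.

*Bounding the size.* A recipe has at most $h+1$ levels, and its lists have at most $M$ members. It has at most $L$ ports, and at most $(h+1)L$ ports, links and nodes in total.

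An instance through $x$ starts at one of at most $(\Delta+1)^L$ packets. A packet starts at most $\Delta$ symbol instances and at most $\Delta+1$ decoding instances of the form $v^\rightarrow[\cdots]$. Counting reversals, at most $2(2\Delta+1)(\Delta+1)^L$ instances pass through $x$. Each contributes at most $L+1$ marks, and $|P|\le\Delta$. The role therefore has size at most $B$. The port numbers are also at most $B$.

*Checking the constraints.* Let $f_\rho$ be the number of packets of role $\rho$, divided by $n$. A two-packet symbol on $e$ accounts for at most two marks $(w,0)$ with $w$ a recipe on $e$. This gives (2).

A packet $x$ has a nonempty interface at $g$ exactly when it belongs to a basic symbol with port $g$. This symbol is unique. Let $y$ be its other packet. An instance that leaves $x$ through $g$ goes to $y$, so its reversal leaves $y$ through $g$. The same holds with $x$ and $y$ exchanged. Hence, if $x$ has interface $I$, then $y$ has interface $I^*$. The map $x\mapsto y$ is an involution, which gives (3).

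*Completing the proof.* Let $R$ be the rate vector of any difference code, and let $p$ be a positive weight vector. Lemmas 1 and 2 produce a reduced code, whose rate vector lies in $\mathcal R_B$. They give
$$\max_{R'\in\mathcal R_B}p\cdot R'\ \ge\ (1-2\eta)^2\,p\cdot R\ \ge\ (1-\epsilon)\,p\cdot R.$$
By Proposition 2 and continuity, this holds for all $R\in\mathcal C_2(\mathbb F)$ and all $p\ge0$. The set $\mathcal R_B$ is compact, convex and closed under decreasing the rates. The separation theorem now gives $(1-\epsilon)R\in\mathcal R_B$. ■

## Appendix B: Proof of Proposition 3

Tailored games were first translated into conditions on permutations in [13]. We need a translation whose loss does not depend on the length of the answers. We obtain it by naming a whole group of functions of the answer, as in long-code tests [23], and by a Fourier rounding argument of the Gowers–Hatami type [24]. All implied constants below are absolute.

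*The system.* Take the game of Theorem 1. A *context* $\kappa$ is a question or a pair in the support of $\mu$. Let $\mathrm{Ans}_\kappa$ be the set of all answers in the first case, and the set of accepted answer pairs in the second. The values of the readable bits divide $\mathrm{Ans}_\kappa$ into nonempty affine spaces, which we call *fibres*.

Let $\Phi_\kappa$ be the vector space of functions $\mathrm{Ans}_\kappa\to\mathrm{GF}(2)$ that are affine on every fibre. Two such functions are *disjoint* if, on each fibre, at least one of them vanishes identically.

Take a name $J$ and a separate name for each element of each $\Phi_\kappa$. Impose the following conditions.

1) $\sigma_\phi\sigma_\psi=\sigma_{\phi+\psi}$ for all $\phi,\psi\in\Phi_\kappa$.

2) $\sigma_{\mathbf 1}=\sigma_J$ for the constant function $\mathbf 1$ of each context. Also, $\sigma_\phi=\sigma_{\phi'}$ whenever $\phi$ belongs to a question and $\phi'$ is its pullback to a pair containing that question.

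3) $\sigma_J$ maps $Y_1$ into $Y_2$.

4) For each disjoint pair $\phi,\psi\in\Phi_\kappa$, there are new names $\beta,\phi^\circ,\psi^\circ$ with $\sigma_\beta\sigma_\phi=\sigma_{\phi^\circ}\sigma_\beta$ and $\sigma_\beta\sigma_\psi=\sigma_{\psi^\circ}\sigma_\beta$. The permutation $\sigma_{\phi^\circ}$ fixes $Y_3\cup Y_4$ pointwise, and $\sigma_{\psi^\circ}$ fixes $Y_1\cup Y_2$ pointwise.

Each equation is expressed by a bounded number of constraints (C1). For this we use auxiliary names for products, and an identity name $\iota$ with $\sigma_\iota\sigma_\iota=\sigma_\iota$.

*If the machine halts.* Take a ZPC strategy of value $1$. For a pair $\kappa=(q,q')$, the products $P^q_aP^{q'}_{a'}$ are projections, and they vanish on rejected answers. Thus every context has a PVM $\{P^\kappa_a\}$ indexed by $\mathrm{Ans}_\kappa$. The matrices
$$O_\phi=\sum_a(-1)^{\phi(a)}P^\kappa_a$$
satisfy conditions 1 and 2, with $O_J=-I$.

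The sum of the $P_a^\kappa$ over a fibre is a joint spectral projection of the readable observables. It is therefore a coordinate projection, and it commutes with all observables of the context. On its range, $O_\phi$ is a product of observables up to sign. Hence $O_\phi$ is a signed permutation matrix. It acts as the identity on that range if $\phi$ vanishes on the fibre.

Let $Y_1$ be the set of standard basis vectors and $Y_2$ the set of their negatives. Let these matrices permute $Y_1\cup Y_2$ and fix two further parts $Y_3,Y_4$ of the same size. Condition 3 holds.

If $\phi$ and $\psi$ are disjoint, the sets of points moved by $\sigma_\phi$ and by $\sigma_\psi$ are disjoint, and each has at most $|Y|/2$ elements. Choose $\sigma_\beta$ to map the first set into $Y_1\cup Y_2$ and the second into $Y_3\cup Y_4$. The conjugates of $\sigma_\phi$ and $\sigma_\psi$ then satisfy condition 4. This is a $0$-solution.

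It remains to turn a $\delta$-solution, for small $\delta>0$, into a strategy of value $1-O(\sqrt\delta)$. For matrices, write $T\approx T'$ if $\|T-T'\|=O(\sqrt\delta)$. Permutations that differ at $O(\delta|Y|)$ points satisfy this relation.

*Step 1: Passing to observables.* Conditions 1 and 2 show that $\sigma_J^2$ and each $\sigma_\phi^2$ move only $O(\delta|Y|)$ points. Redefine each $\sigma_\phi$, and $\sigma_J$, to be the identity on the points moved by its square. These permutations become involutions, and all conditions still hold outside $O(\delta|Y|)$ points.

For disjoint $\phi,\psi$, condition 4 shows that all but $O(\delta|Y|)$ points are fixed by $\sigma_\phi$ or by $\sigma_\psi$. The two permutations also commute outside $O(\delta|Y|)$ points. At a point with both properties, the corresponding column of $(I-\sigma_\phi)(I-\sigma_\psi)$ is zero. Hence this matrix is $\approx0$.

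By condition 3, the $(-1)$-eigenspace $\mathcal H$ of $\sigma_J$ has dimension at least $|Y|/10$ for small $\delta$. Normalizing the trace on $\mathcal H$ therefore changes our estimates by a constant factor only.

Each $\sigma_\phi$ commutes with $\sigma_J$ up to $\approx$. The compressions of the $\sigma_\phi$ to $\mathcal H$ thus satisfy the same approximate relations. Each compression is a Hermitian contraction whose square is $\approx I$. Replace each of its eigenvalues $t$ by $\operatorname{sgn}t$, with $\operatorname{sgn}0=1$. Since $|\operatorname{sgn}t-t|\le1-t^2$, this changes the matrix by $O(\sqrt\delta)$. We obtain Hermitian involutions $O_\phi$ on $\mathcal H$ with
$$O_\phi O_\psi\approx O_{\phi+\psi},\qquad O_\phi\approx O_{\phi'},\qquad O_{\mathbf 1}\approx-I,\tag{5}$$
$$(I-O_\phi)(I-O_\psi)\approx0\quad\text{for disjoint }\phi,\psi.\tag{6}$$

*Step 2: Rounding within a context.* For each linear functional $\chi$ on $\Phi_\kappa$, put $\hat O_\chi=\mathbb E_\phi(-1)^{\chi(\phi)}O_\phi$, with $\phi$ uniform. These are Hermitian contractions. Orthogonality of characters and (5) give
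$$\sum_\chi\hat O_\chi^2=I,\qquad\sum_\chi\tau(\hat O_\chi^3)=\mathbb E_{\phi,\psi}\,\tau(O_\phi O_\psi O_{\phi+\psi})\ge1-O(\delta).$$
We also have $\sum_\chi\tau(\hat O_\chi^4)\le1$ and
$$0\le\sum_\chi\|\hat O_\chi-\hat O_\chi^2\|^2=1-2\sum_\chi\tau(\hat O_\chi^3)+\sum_\chi\tau(\hat O_\chi^4).$$
So this sum of squares is $O(\delta)$, and $\sum_\chi\tau(\hat O_\chi^4)\ge1-O(\delta)$. Theorem 2, applied to the matrices $\hat O_\chi^2$, now gives a PVM with $\sum_\chi\|\hat O_\chi-P^\kappa_\chi\|^2=O(\delta)$.

Put $V_\phi=\sum_\chi(-1)^{\chi(\phi)}P_\chi^\kappa$. By Parseval's identity, $\mathbb E_\phi\|O_\phi-V_\phi\|^2=O(\delta)$. For a fixed $\phi$, compare $O_\phi\approx O_{\phi+\psi}O_\psi$ with $V_\phi=V_{\phi+\psi}V_\psi$ and average over $\psi$. This gives $O_\phi\approx V_\phi$ for every $\phi$. Hence (5) and (6) hold for the $V_\phi$.

*Step 3: Most outcomes are answers.* The space $\Phi_\kappa$ is a direct sum with one summand for each fibre. Suppose that $\chi(\mathbf 1)=1$ and that $\chi$ is nonzero on only one summand. Then $\chi$ is evaluation at a point of that fibre. Indeed, a fibre of dimension $k$ has $2^k$ such functionals and $2^k$ distinct evaluations. We identify each answer with its evaluation.

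The functionals with $\chi(\mathbf 1)=0$ have total trace $\sum\tau(P_\chi^\kappa)=\frac14\|I+V_{\mathbf 1}\|^2=O(\delta)$.

To bound the other exceptional functionals, choose a uniform element of $\Phi_\kappa$ and a uniform subset of the fibres. Let $\phi$ be the part of the element on that subset, and let $\psi$ be the remaining part. These functions are disjoint. If $\chi$ is nonzero on two summands, the subset separates them with probability $1/2$. In that event, $\chi(\phi)$ and $\chi(\psi)$ are independent uniform bits. Thus both equal $1$ with probability at least $1/8$. On the other hand, (6) gives
$$16\sum_{\chi(\phi)=\chi(\psi)=1}\tau(P^\kappa_\chi)=\|(I-V_\phi)(I-V_\psi)\|^2=O(\delta).$$
Averaging shows that these functionals also have total trace $O(\delta)$. We conclude that
$$\sum_{a\in\mathrm{Ans}_\kappa}\tau(P_a^\kappa)\ge1-O(\delta).\tag{7}$$

*Step 4: The strategy.* For question $q$, use the PVM $P^q$, assigning all outcomes that are not evaluations to one arbitrary answer. This reassignment can only increase the acceptance probabilities estimated below.

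Fix a pair $\kappa=(q,q')$. For a functional $\chi$ on $\Phi_q$, let $Q_\chi$ be the sum of the $P^\kappa_\omega$ over all $\omega$ whose composition with the pullback is $\chi$. Define $Q'$ in the same way for $q'$. The relation $V_\phi\approx V_{\phi'}$ and Parseval's identity give $\sum_\chi\|P^q_\chi-Q_\chi\|^2=O(\delta)$, and likewise for $q'$.

For an accepted pair $(a,a')$, the projection $Q_aQ'_{a'}$ dominates $P^\kappa_{(a,a')}$. By (7),
$$\Big(\sum_{(a,a')\text{ accepted}}\|Q_aQ'_{a'}\|^2\Big)^{1/2}\ge1-O(\delta).$$
For any PVM and any matrix $T$, we have $\sum_j\|TP_j\|^2=\sum_j\|P_jT\|^2=\|T\|^2$. By the triangle inequality, replacing $Q$ by $P^q$ and then $Q'$ by $P^{q'}$ changes the left side by $O(\sqrt\delta)$.

Finally, $\|P^q_aP^{q'}_{a'}\|^2=\tau(P^q_aP^{q'}_{a'})$. The strategy therefore has value $1-O(\sqrt\delta)$. For a sufficiently small absolute constant $\delta_0$ this exceeds $1/2$, so the machine halts by Theorem 1. ■

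## Appendix C: Proof of Proposition 4

We encode products by triangles, as in the Dowling geometries used in [11]. We test linear dependence by masking with private messages, as in [25]. Repeated demands are converted to unicast sessions by a chain of the gadgets of Dougherty and Zeger [26]. The bound on the order is what forces the links to carry permutations.

*The network.* A *bundle* is a set of four sessions. Every session has its own source node, with no incoming links. A *bottleneck* is a link of capacity $4$ between two new nodes, and its head has no other incoming link. A node *sees* a session through a link of capacity $1$ from its source. It sees a bottleneck through a link of capacity $4$ from its head.

Create three bundles $A^1,A^2,A^3$, and add a new name $0$ to the system. For every name $a$ and every $jk\in\{12,23,13\}$, create a bottleneck $\ell_a^{jk}$ and $r-2$ *private* bundles. One private bundle is called the *mask* of this bottleneck. The tail of $\ell_a^{jk}$ sees $r$ bundles, namely $A^j$, $A^k$ and the private ones.

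A *request* is a new node together with a bundle that it asks for. Create the following requests.

- **(Q0)** For each $\ell_a^{jk}$ and each of its $r$ bundles, a node sees $\ell_a^{jk}$ and the other $r-1$ bundles. It asks for the remaining bundle.
- **(Q1)** Take each triple $(a,b,d)$ from a constraint (C1), and also all triples $(0,a,a)$ and $(a,0,a)$. A node sees $\ell_b^{12},\ell_a^{23},\ell_d^{13}$ and all their private bundles except the mask of $\ell_d^{13}$. It asks for that mask.
- **(Q2)** Take each triple $(a,l,l')$ from a constraint (C2), and also all triples $(0,l,l)$. A node sees $\ell_a^{12}$, its private bundles, session $l'$ of $A^2$, and all sessions of $A^1$ except session $l$. It asks for $A^1$.
- **(Q3)** Take each pair $(a,l)$ from a constraint (C3). A node sees $\ell_0^{12},\ell_a^{12}$ and all their private bundles except the mask of $\ell_a^{12}$. It also sees all sessions of $A^1$ and $A^2$ except their sessions $l$. It asks for that mask.

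We now supply the destinations. Let $A$ be any bundle created so far, and let $u_1,\dots,u_k$ be the requests for it. By (Q0), $k\ge1$. Add bundles $Z_1,\dots,Z_k$ and bottlenecks $b_1,\dots,b_k$, connected as follows.

- The tail of $b_1$ sees $A$ and $Z_1$. For $j>1$, the tail of $b_j$ sees $b_{j-1}$, $Z_{j-1}$ and $Z_j$.
- The common destination of the sessions of $A$ sees $b_k$ and $Z_k$.
- The common destination of the sessions of $Z_j$ sees $b_j$ and has a link of capacity $4$ from $u_j$.

The resulting network is acyclic, and every session is unicast.

*From a solution to a code.* Given a $0$-solution, put $n=|Y|/4$ and let $\sigma_0$ be the identity. Index the packets of each bundle by $Y$, with session $l$ indexed by $Y_l$. For every $y\in Y$, the link $\ell_a^{jk}$ carries
$$A^j(y)-A^k(\sigma_ay)+\sum_D D(y),$$
where the sum runs over its private bundles. This symbol has $r$ terms.

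The requests (Q0) and (Q2) recover their bundles directly. In (Q1), the first two links give $A^1(y)-A^3(\sigma_a\sigma_by)$, which exposes the mask on the third link. In (Q3), the node obtains $A^1(y)-A^2(\sigma_ay)$ from $\ell_0^{12}$ if $y\in Y_l$. If $y\notin Y_l$, then $\sigma_ay\notin Y_l$, and the node sees both terms. In either case it recovers the mask.

Each request forwards its bundle, and $b_j$ carries $A(y)+Z_j(y)$ for all $y$. All destinations decode, and all rates are $1$.

*From a code to an approximate solution.* Take a code of order $r$ and length $n$ with all rates at least $1-\epsilon$. Erase packets until every session has exactly $m=\lceil(1-\epsilon)n\rceil$ of them. Put $s=4(n-m)$, so that $s\le2\epsilon\cdot4m$. Each bundle has $4m$ packets, and each bottleneck carries at most $4m+s$ symbols. Let $W_u$ be the space known at node $u$.

*Step 1: Requests are nearly satisfied.* We claim that, if $u$ asks for $A$, then
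$$\dim(W_u\cap\mathbb F^A)\ge4m-s.\tag{8}$$
Let $u=u_j$, and let $W$ be the span of the symbols on $b_j$. Its vectors are supported on $A\cup Z_1\cup\dots\cup Z_j$. Every path from a source of $A$ to its destination uses $b_j$, so $W$ projects onto $\mathbb F^A$.

For each packet $z$ of $Z_j$, decoding gives a vector $w_z\in W$ with $w_z-X_z\in W_u$. No source of $Z_1,\dots,Z_j$ reaches $u$, so this difference is supported on $A$. The $4m$ vectors $w_z$ are therefore independent, and they span a subspace of codimension at most $s$ in $W$. The projection of this subspace to $\mathbb F^A$ has codimension at most $s$ and lies in $W_u$. This proves (8). The loss does not depend on the length of the chain.

*Step 2: The links carry bijections.* Fix $\ell=\ell_a^{jk}$. By (Q0) and (8), the symbols on $\ell$ have rank at least $4m-s$ on each of its $r$ bundles. For each bundle, choose a nonzero minor of this size and a nonzero term in its expansion. This selects $4m-s$ symbols, and in each of them a different packet of the bundle.

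Call a symbol *regular* if it is selected for all $r$ bundles. Each selection omits at most $2s$ symbols. So at most $2rs$ symbols are irregular, and at least $4m-2rs$ are regular.

Because the order is $r$, a regular symbol contains exactly one packet from each of the $r$ bundles. No packet occurs in two regular symbols of $\ell$. The regular symbols thus define a partial bijection from $A^j$ to $A^k$, undefined on at most $2rs$ packets. Extend it arbitrarily to a bijection $\pi_a^{jk}$.

*Step 3: Counting violations.* Let $u$ ask for $A$. A *witness* for $u$ is a function $\xi:\Omega\to\mathbb F$ that vanishes on the sessions seen by $u$, annihilates all regular symbols on the bottlenecks seen by $u$, and is nonzero somewhere on $A$.

At most $(6r+1)s$ witnesses can have pairwise disjoint supports. Indeed, suppose that $k$ of them do. Their restrictions to $A$ are independent. The node sees at most $6rs$ irregular symbols, so their span contains a subspace of dimension at least $k-6rs$ that annihilates $W_u$. Restricting to $A$ and using (8) gives $k-6rs\le s$.

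Consequently, a family of witnesses in which each support meets $O(1)$ others has $O(rs)$ members. In each of the three applications below, we first set aside the $O(rs)$ packets $x\in A^1$ for which a bijection is evaluated outside its original domain. A witness is zero wherever no value is specified.

For (Q1), put $y=\pi_b^{12}x$ and $z=\pi_a^{23}y$, and suppose that $z\ne\pi_d^{13}x$. Give $x,y,z$ nonzero values that annihilate the two regular symbols joining them. On $\ell_d^{13}$, one regular symbol contains $x$ and not $z$, and at most one other contains $z$. Cancel each by giving a nonzero value to its mask packet. This defines a witness. Different choices of $x$ give different $y$ and $z$, and a mask packet belongs to at most two supports. Hence $\pi_a^{23}\pi_b^{12}$ and $\pi_d^{13}$ differ at $O(rs)$ packets.

For (Q2), suppose that $x$ is in session $l$ and $\pi_a^{12}x$ is not in session $l'$. There is a witness supported on these two packets, and these supports are disjoint. So there are $O(rs)$ such packets $x$. In particular, $\pi_0^{12}$ preserves the session number with $O(rs)$ exceptions.

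For (Q3), suppose that $x$ and $y=\pi_0^{12}x$ both have session number $l$, and that $y\ne\pi_a^{12}x$. Give $x$ and $y$ nonzero values that annihilate their regular symbol on $\ell_0^{12}$. Cancel the regular symbols of $\ell_a^{12}$ that contain them by using the mask, as for (Q1). The same count shows that $\pi_a^{12}$ and $\pi_0^{12}$ agree on session $l$ with $O(rs)$ exceptions.

*Step 4: The solution.* Let $Y$ be the set of packets of $A^1$, divided into its four sessions, and put
$$\sigma_a=(\pi_0^{12})^{-1}\pi_a^{12}.$$
By Step 3, every constraint (C2) or (C3) fails at $O(rs)$ points.

Write $\sim$ for agreement of two bijections outside $O(rs)$ points. The triples $(0,a,a)$ and $(a,0,a)$ give $\pi_0^{23}\pi_a^{12}\sim\pi_a^{13}\sim\pi_a^{23}\pi_0^{12}$. For a constraint (C1) with triple $(a,b,d)$, it follows that
$$\pi_0^{23}\pi_d^{12}\sim\pi_d^{13}\sim\pi_a^{23}\pi_b^{12}\sim\pi_0^{23}\pi_a^{12}(\pi_0^{12})^{-1}\pi_b^{12}.$$
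Thus $\sigma_d\sim\sigma_a\sigma_b$. Since $s\le2\epsilon|Y|$, we have an $O(r\epsilon)$-solution. ■
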